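# Consistency and MSE of Single-Source MUSIC With a Vanishing Fraction of Observed Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—MUSIC can be applied to incomplete array data by writing zeros in place of the missing entries. We study this estimator for one low-coherence source and a uniform linear array of $n$ sensors with proportionally many snapshots. Each entry is observed with a probability $p$ that may tend to zero, and the signal-to-noise ratio (SNR) exceeds the classical phase transition threshold by a fixed factor. For complex Gaussian noise and $p$ of order $(\log n)/n$, we prove that a gross error has probability $n^{-(\gamma-1)_++o(1)}$, with an explicit $\gamma$. This gives two sharp thresholds: $\gamma=2$ for almost sure consistency, and $\gamma=4$ for the classical mean-squared-error (MSE) formula. We then show that discarding unusually large entries, rows and columns restores consistency however slowly $np$ diverges, for i.i.d. noise with a finite third moment. If the noise is also circular, we obtain a central limit theorem and the asymptotic MSE. For fixed $p$ and circular noise with all moments finite, nothing has to be discarded, and this proves a conjecture of Suryaprakash and Nadakuditi for such noise.

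**Index Terms**—Direction of arrival (DOA), missing data, MUSIC, sparse random matrices.

## I. INTRODUCTION

Estimating a direction of arrival from sensor measurements is a basic problem of array processing. For a single source, Schmidt's MUSIC algorithm [2] selects the steering vector best aligned with the leading left singular vector of the data matrix. With complete data its large array behavior is well understood. Hachem et al. [3] and Vallet et al. [4] proved consistency and asymptotic normality of MUSIC-type estimators above the eigenvector phase transition [5].

Suryaprakash and Nadakuditi [1] considered data in which each entry is observed with a fixed probability $p$. They proved almost sure consistency when $p\sigma>\sqrt c$, where $\sigma$ is the eigen-SNR and $c$ is the ratio of sensors to snapshots. They derived an MSE formula from a conjecture and left the central limit theorem open. Singular vector fluctuations have since been studied with complete data [6] and with missing data [7]. Results on spiked matrices with sparse noise [8] and on very sparse matrix completion [9] also concern eigenvalues and eigenvectors rather than the DOA error.

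The motivation in [1] is to limit the data that a distributed array transmits, which raises the question of how small $p$ can be. We answer it for one low-coherence source, a uniform linear array (ULA), and $p\sigma/\sqrt c$ tending to a finite limit above one. Our contributions are as follows.

First, for complex Gaussian noise and $np\asymp\log n$, we find the exact exponent of the probability of a gross error (Theorem 1). It locates the point at which the consistency theorem of [1] stops being true.

Second, a trimmed version of MUSIC is consistent above the original threshold however slowly $np$ diverges, assuming three moments of the noise (Theorem 2). The ULA theorem of [1] is a special case.

Third, for circular noise we prove a central limit theorem and the MSE formula of [1] for trimmed MUSIC (Theorem 3). They also hold without trimming if $p$ is fixed and all noise moments are finite. In the setting of Theorem 1 the MSE has a second term, which we determine up to a factor $n^{o(1)}$.

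It is known that atypically heavy rows create spurious eigenvalues at logarithmic sparsity [10]–[12]. See [13] for large deviations with weighted entries, and [14] for trimming in matrix completion. A spurious leading eigenvector does not by itself imply that MUSIC fails, since its small correlation with the source could still give the highest peak. We analyze the peak through the exchangeability of the demodulated sensors, which yields both the gross errors and the central limit theorem. Our norm estimates build on the nonbacktracking method of [15], [16].

Section II gives the model. Section III treats consistency, Section IV treats the MSE, and Section V concludes. The appendices contain the supporting proofs.

## II. SYSTEM MODEL AND ESTIMATORS

Let $a(\omega)=n^{-1/2}(e^{\mathrm ik\omega})_{k=1}^n$, and let $a=a(\omega_0)$ for a fixed $\omega_0$. We observe the $n\times m$ matrix
$$X=M\odot(\sqrt{m\sigma}\,av^*+\Xi).\tag{1}$$
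Here $v\in\mathbb C^m$ is a deterministic unit vector and $M$ has i.i.d. Bernoulli$(p)$ entries. The entries of $\Xi$ are i.i.d. copies of a fixed variable $\xi$, independent of $M$, with $\mathbb E\xi=0$ and $\mathbb E|\xi|^2=1$. The noise is *circular* if $e^{\mathrm i\phi}\xi$ has the law of $\xi$ for every $\phi$.

The parameters $m,p,\sigma,v$ may depend on $n$. Put $d=p\sqrt{nm}$. We assume throughout:

- **(A1)** $n/m\to c\in(0,\infty)$ and $p\sigma\sqrt{m/n}\to\beta\in(1,\infty)$.
- **(A2)** $\|v\|_\infty=O(n^{-1/3})$ and $\|v\|_\infty^2=o(p)$.

For fixed $p$ and $\sigma$, (A1) is the threshold condition of [1], and (A2) is weaker than the low-coherence condition used there. Condition (A2) implies $d\to\infty$. For bounded waveforms, meaning $m\|v\|_\infty^2=O(1)$, it is equivalent to $d\to\infty$.

Let $u$ be a leading unit left singular vector of $X$, chosen uniformly at random and then rotated so that $a^*u\ge0$. Let $\Omega$ be a fixed closed arc, possibly the whole circle, with $\omega_0$ in its interior. MUSIC returns
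$$\hat\omega\in\arg\max_{\omega\in\Omega}|a(\omega)^*u|^2 .\tag{2}$$
We write $\Delta\omega=\hat\omega-\omega_0$, reduced to $(-\pi,\pi]$.

*Trimmed MUSIC* first replaces by zero all entries of modulus greater than $d^{1/4}$, giving a matrix $X^\circ$. It then simultaneously replaces by zero the rows of $X^\circ$ with squared norm above $(1+\eta_n)mp$ and the columns with squared norm above $(1+\eta_n)np$. It applies (2) to the result. The tolerance is any sequence with
$$\eta_n\to0,\qquad\eta_n\ge d^{-1/8},\qquad\|v\|_\infty^2=o(p\eta_n).$$
For bounded waveforms one can take $\eta_n=d^{-1/8}$.

Set $r_1=c^{-1/2}$, $r_2=c^{1/2}$, $r=\max(r_1,r_2)$, and
$$\alpha=\sqrt{\frac{\beta^2-1}{\beta(\beta+\sqrt c)}},\qquad V=\frac{6(1-\alpha^2)}{\alpha^2},\qquad f(s)=(\sqrt{r+s}-\sqrt r)^2 .\tag{3}$$
An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We say that $Y_n\to0$ w.o.p. if $|Y_n|\le\epsilon$ w.o.p. for every $\epsilon>0$. This implies almost sure convergence.

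## III. CONSISTENCY WITH A VANISHING FRACTION OF DATA

We consider two cases.

- **Case G:** MUSIC is untrimmed, $\xi\sim\mathcal{CN}(0,1)$, and $d/\log n\to b\in(0,\infty]$. We put
$$\gamma=b\,(\sqrt{r+\beta}-\sqrt r)^2.\tag{4}$$
- **Case T:** MUSIC is trimmed and $\mathbb E|\xi|^3<\infty$. We put $\gamma=\infty$.

When $\gamma=\infty$, the expression $n^{1-\gamma+o(1)}$ stands for a quantity that is $O(n^{-A})$ for every $A$.

### A. Consistency of MUSIC

**Proposition 1 (Convergence of the objective).** In either case there is a sequence $\epsilon_n\to0$ with the following property. Outside an event of probability at most $n^{1-\gamma+o(1)}$, the largest singular value is simple and
$$\sup_\omega|a(\omega)^*(u-\alpha a)|\le\epsilon_n,\qquad\|u\|_\infty\le\epsilon_n .\tag{5}$$
If the noise is circular and $\omega_0=0$, we may also require $|u^Tu-\alpha^2|\le\epsilon_n$.

**Theorem 1 (Exact error exponent).** In Case G, for every sufficiently small fixed $\epsilon>0$,
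$$\mathbb P(|\Delta\omega|>\epsilon)=n^{-(\gamma-1)_++o(1)},\qquad\mathbb P(n|\Delta\omega|>\epsilon)=n^{-(\gamma-1)_++o(1)}.\tag{6}$$
Hence $n\Delta\omega\to0$ in probability if $\gamma>1$, and almost surely if $\gamma>2$. If $\gamma<2$ and the data for different $n$ are independent, then almost surely $\hat\omega$ does not converge to $\omega_0$.

### B. Consistency of Trimmed MUSIC

**Theorem 2.** In Case T, $n\Delta\omega\to0$ w.o.p. If moreover all moments of $\xi$ are finite and $d\ge n^\epsilon$ for some $\epsilon>0$, then w.o.p. trimming leaves $X$ unchanged, so the conclusion also holds for untrimmed MUSIC.

### C. Discussion

In the original parameters, the boundary $\gamma=j$ is
$$mp^2\sigma\sim j\log n+2\sqrt{j\,p\max(n,m)\log n}.\tag{7}$$
In Case G, almost sure consistency holds for *every* $\beta>1$ exactly when
$$b\ge2(\sqrt r+\sqrt{r+1})^2.$$
For square data matrices this means about $11.66\log n$ observations per sensor. With a smaller $b$, MUSIC needs the larger SNR given by (7) with $j=2$. Theorem 2 removes this extra requirement.

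### D. Proof of Proposition 1

We use the notation of Appendix A. By Lemma 3, the matrix to which MUSIC is applied, divided by $\sqrt d$, is
$$H=\sqrt\beta\,av^*+N+E,\qquad\|E\|\to0\ \text{w.o.p.}$$
Fix $\gamma'<\gamma$. The same lemma gives $\delta>0$ such that $\|N\|\le\lambda(\beta)-\delta$ outside an event of probability $O(n^{1-\gamma'})$. We may assume $\lambda(\beta)-\delta>\lambda(1)$. All limits below hold w.o.p. on the event that this norm bound holds.

The series $G(z)=(z-\mathcal N)^{-1}=\sum_kz^{-k-1}\mathcal N^k$ and its derivative converge uniformly for $z\ge\lambda(\beta)-\delta/2$. Lemma 3(ii) therefore gives
$$a^*Ga\to g_1,\qquad v^*Gv\to g_2,\qquad a^*Gv\to0,$$
uniformly in $z$ and together with first derivatives. Such a $z$ is an eigenvalue of $\mathcal N+\sqrt\beta(av^*+va^*)$ exactly when
$$|1-\sqrt\beta\,a^*Gv|^2=\beta(a^*Ga)(v^*Gv).$$
By (13), $1-\beta g_1g_2$ changes sign at $\lambda(\beta)$, so one eigenvalue converges to $\lambda(\beta)$. By interlacing, all others are at most $\|N\|$. Adding $E$ thus leaves the top eigenvalue simple and changes its eigenvector $\psi$ by $o(1)$.

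From now on evaluate $G,g_1,g_2$ at $\lambda(\beta)$. The eigenvector equation gives
$$\psi=\sqrt\beta\,G(a\,v^*\psi+v\,a^*\psi)+o(1),\qquad a^*\psi=\sqrt\beta g_1\,v^*\psi+o(1).$$
So $\psi$ is within $o(1)$ of a multiple of $Gy$, where $y=a+\sqrt\beta g_1v$. By (13),
$$\|Gy\|^2\to-\frac{(g_1g_2)'}{g_2}=\frac{2(\beta+r_1)}{\beta^2-1}=\frac{2g_1^2}{\alpha^2}.$$
Half of the squared norm of $\psi$ lies in its first $n$ coordinates. Hence, in Euclidean norm,
$$u=(\alpha/g_1)\,\Pi Gy+o(1).$$
Expand $G$ and apply Lemma 3(ii) term by term. Part (a) of Lemma 1, with a union bound over a grid of $n^2$ frequencies, gives the first limit in (5). Parts (b) and (c) give the limits of $\|u\|_\infty$ and $u^Tu$. A diagonal choice, as the accuracy tends to zero and $\gamma'\uparrow\gamma$, produces $\epsilon_n$. ∎

### E. Proof of Theorems 1 and 2

We have $|a(\omega)^*a|=|D_n(\omega-\omega_0)|$, where
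$$D_n(t)=\frac{\sin(nt/2)}{n\sin(t/2)},\qquad\limsup_n\sup_{\epsilon/n\le|t|\le\pi}|D_n(t)|<1 .$$
Thus (5) forces $n|\Delta\omega|\le\epsilon$ for large $n$. This proves the upper bounds in (6) and the first assertion of Theorem 2. The second assertion of Theorem 2 is verified in Appendix A-C, and the lower bounds in (6) are proved in Appendix C. The almost sure statements follow from the two Borel–Cantelli lemmas. ∎

## IV. ASYMPTOTIC DISTRIBUTION AND MSE OF THE DOA ESTIMATE

**Theorem 3.** In Case T with circular noise, and in Case G with $\gamma>1$,
$$n^{3/2}\Delta\omega\Rightarrow\mathcal N(0,V),\tag{8}$$
and for all deterministic unit vectors $z\perp a$,
$$n\,\mathbb E(\operatorname{Re}z^*u)^2\to(1-\alpha^2)/2.\tag{9}$$
In Case T with circular noise, $n^3\,\mathbb E(\Delta\omega)^2\to V$. These three conclusions also hold for untrimmed MUSIC if the noise is circular, all its moments are finite, and $d\ge n^\epsilon$ for some $\epsilon>0$.

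In Case G, for every $\gamma$,
$$\mathbb E(\Delta\omega)^2=(V+o(1))\,n^{-3}+n^{-(\gamma-1)_++o(1)}.\tag{10}$$
In particular, $n^3\,\mathbb E(\Delta\omega)^2$ tends to $V$ if $\gamma>4$ and to infinity if $\gamma<4$.

*Proof:* Multiplying row $k$ by $e^{-\mathrm ik\omega_0}$ preserves the law of circular noise and commutes with trimming. We may therefore take $\omega_0=0$. The rows of $X$ are then i.i.d., so the coordinates of $u$ are exchangeable.

Let $\mathcal G$ be the event that all conclusions of Proposition 1 hold, with the first bound in (5) imposed only at $\omega=0$. It is invariant under row permutations. On $\mathcal G$, condition on the unordered coordinates $w_1,\dots,w_n$ of $u$. Then $u_{\pi(i)}=w_i$ for a uniform permutation $\pi$. Put
$$x_k=\frac{k-(n+1)/2}{n},\qquad\Phi(\tau)=n^{-1/2}\sum_iw_ie^{-\mathrm i\tau x_{\pi(i)}},\qquad Q=|\Phi|^2 .$$
The MUSIC objective is $Q(n\omega)$. Moreover $\Phi(0)=a^*u\to\alpha$ and $\mathbb E_\pi\Phi(\tau)=\Phi(0)D_n(\tau/n)$.

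By (17) and a union bound over a polynomially fine grid, w.o.p. each of $\Phi,\Phi',\Phi''$ is within $n^{-1/3}$ of its mean for all $|\tau|\le\pi n$. On that event $\hat\tau=n\Delta\omega=o(1)$, and $Q''=-\alpha^2/6+o(1)$ between $0$ and $\hat\tau$. We also have
$$Q'(\hat\tau)=0,\qquad Q'(0)=2\Phi(0)n^{-1/2}Y,\qquad Y=\sum_ix_{\pi(i)}\operatorname{Im}w_i .$$
Hence, with a uniform $o(1)$,
$$n^{3/2}\Delta\omega=(12/\alpha+o(1))\,Y.\tag{11}$$
Now $\sum x_k=\sum\operatorname{Im}w_i=0$ and $\sum(\operatorname{Im}w_i)^2=(1-\operatorname{Re}u^Tu)/2$. Therefore
$$\mathbb E_\pi Y=0,\qquad\mathbb E_\pi Y^2=\frac{\sum x_k^2\,\sum(\operatorname{Im}w_i)^2}{n-1}\to\frac{1-\alpha^2}{24}.$$
Bolthausen's theorem [17] states that a unit-variance sum $\sum_iy_{i,\pi(i)}$, for an array with zero row and column sums, is within Kolmogorov distance $Cn^{-1}\sum|y_{ik}|^3$ of the standard normal law. Here this bound is $O(\|w\|_\infty)$, so (11) gives (8).

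By (11), $\mathcal G$ contributes $(V+o(1))n^{-3}\,\mathbb P(\mathcal G)$ to the MSE. Its complement contributes at most $\pi^2\mathbb P(\mathcal G^c)\le n^{-(\gamma-1)_++o(1)}$. In Case G, Theorem 1 gives the matching lower bound, because the probability that $\mathcal G$ occurs together with $|\Delta\omega|>\epsilon$ is $O(n^{-A})$ for every $A$. This proves the MSE statements.

Finally, exchangeability and $\sum z_k=0$ give
$$\mathbb E|z^*u|^2=\frac{\mathbb E[1-(a^*u)^2]}{n-1},\qquad\mathbb E(z^*u)^2=\overline{z^Tz}\;\frac{\mathbb E[u^Tu-(a^*u)^2]}{n-1}.$$
Together with Proposition 1 these imply (9). The assertion for untrimmed MUSIC with $d\ge n^\epsilon$ follows from Theorem 2. ∎

### A. Relation to Previous Results

For fixed $p$ and $\sigma$,
$$V=\frac{6c(1+p\sigma)}{p^2\sigma^2-c}.$$
This is the constant predicted in [1], and at $p=1$ it agrees with [3], [4]. For sensor spacing $\varrho\le1/2$ wavelengths we have $\omega=2\pi\varrho\cos\theta$. At $\theta_0\in(0,\pi)$, the corresponding constant for $\hat\theta$ is $V/(2\pi\varrho\sin\theta_0)^2$.

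Conjecture 1 of [1] is (9) with $z$ along the part of $a'(\omega_0)$ orthogonal to $a$. Some symmetry assumption is needed for it. If $\xi$ and $v$ are real and $\omega_0=0$, then $u$ is real and this $z$ is purely imaginary, so $\operatorname{Re}z^*u=0$.

## V. CONCLUSION

Under (A1)–(A2), with complex Gaussian noise and logarithmically many observations per sensor, the single exponent (4) governs the gross errors and the MSE of MUSIC. Trimming restores consistency for any diverging number of observations per sensor and noise with three moments. For circular noise it also restores the classical MSE.

We have not settled the boundary cases $\gamma=2$ and $\gamma=4$. For $\gamma<1$ we have shown that the error probability is $n^{-o(1)}$, but not that it tends to one. The regime $\beta\le1$, and untrimmed MUSIC with $d=o(\log n)$, are not treated here.

## APPENDIX A
## RANDOM MATRIX ESTIMATES

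Rows and columns are called *lines*. They are the vertices of a bipartite graph whose edges are the observed entries. We put $r_x=r_1$ for a row $x$ and $r_x=r_2$ for a column. For an $n\times m$ matrix $W$, write
$$\mathcal W=\begin{pmatrix}0&W\\W^*&0\end{pmatrix},$$
and define $\mathcal H,\mathcal N$ likewise. We embed $a(\omega)$ and $v$ in the first and second blocks of $\mathbb C^{n+m}$, and $\Pi$ is the projection onto the first block.

Let $\lambda(s)=\sqrt{(s+r_1)(s+r_2)/s}$, which is strictly increasing for $s\ge1$. The two symmetrized Marchenko–Pastur singular value laws $\nu_1,\nu_2$ are supported in $[-\lambda(1),\lambda(1)]$. Their transforms $g_i(z)=\int(z-t)^{-1}d\nu_i(t)$ satisfy
$$1/g_1=z-r_1g_2,\qquad1/g_2=z-r_2g_1.\tag{12}$$
At $z=\lambda(s)$ with $s>1$,
$$g_1=\frac z{s+r_2},\qquad g_2=\frac z{s+r_1},\qquad g_1g_2=\frac1s.\tag{13}$$
Let $\mathsf M_k$ be the diagonal matrix equal to $\int t^kd\nu_i$ on block $i$.

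### A. Moments

**Lemma 1.** Let $W$ have independent centered entries. Suppose that, uniformly in $i,j$, $\sqrt{nm}\,\mathbb E|W_{ij}|^2\to1$ and $n\,\mathbb E|W_{ij}|^l\to0$ for each $l\ge3$. Let $x,y$ be deterministic vectors of bounded norm with entries $O(n^{-1/3})$. Then, for fixed $k,l$ and uniformly in $x,y$:

(a) $x^*(\mathcal W^k-\mathsf M_k)y\to0$ w.o.p.

(b) $\|\mathcal W^ky\|_\infty\to0$ w.o.p.

(c) If $\mathbb EW_{ij}^2=o(1/n)$ uniformly, then $(\mathcal W^ky)^T\Pi\mathcal W^ly-(\mathsf M_ky)^T\Pi\mathsf M_ly\to0$ w.o.p.

(d) $\mathbb E\sum_{i,j}|(\mathcal W^k-\mathsf M_k)_{ij}|^4=o(n)$.

*Proof:* Expand over walks and group the terms by their pattern of equal indices. A pattern with $j$ distinct vertices and $e$ distinct edges contributes only if every edge is used at least twice. Its expected product is then $O(n^{-e})$, and it is $o(n^{-e})$ if some edge is used more than twice.

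In $\mathbb E\,x^*\mathcal W^ky$, the moduli of the endpoint weights sum to $O(n^{j-1})$ over all labelings, and $j\le e+1$. So only trees with every edge used exactly twice survive. These walks are closed. Each nonroot column contributes $r_1$ and each nonroot row contributes $r_2$. Decomposing at the first return to the root gives the recursion (12), so the mean is $x^*\mathsf M_ky+o(1)$.

In the $2q$-th central moment, each of the $2q$ walks must share an edge with another. Their union has at most $q$ components, so $j\le e+q$. The moment is thus $O(n^q\|x\|_\infty^{2q}\|y\|_\infty^{2q})=O(n^{-q/3})$, which proves (a).

In $\mathbb E|(\mathcal W^ky)_i|^{2q}$ the union is connected and has a fixed root. This moment is therefore $O(\|y\|_\infty^{2q})$, which proves (b).

For (c), concentration follows as in (a). The mean involves two walks from a common vertex whose union is a tree with doubled edges. A shared edge is crossed by both walks in the same direction and gives a factor $o(1/n)$. Otherwise both walks are closed, and they give the stated product.

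For (d), four walks from $i$ to $j\ne i$ in a tree use each connecting edge at least four times. So the off-diagonal terms sum to $o(n)$. Closed walks whose union is a tree with doubled edges are edge-disjoint. Hence every moment of $(\mathcal W^k)_{ii}$ converges to the corresponding power of $(\mathsf M_k)_{ii}$, which handles the diagonal. ∎

### B. Submatrices With Light Lines

**Lemma 2.** For all $\eta,A>0$ there is $\kappa>0$ with the following property. Let $W$ have independent centered entries with $|W_{ij}|\le\kappa$ and $\mathbb E|W_{ij}|^2\le(1+\kappa)/\sqrt{nm}$. With probability $1-O(n^{-A})$, every submatrix formed from rows of squared norm at most $R_1$ and columns of squared norm at most $R_2$ has norm at most $(1+\eta)\sqrt{(1+R_1)(1+R_2)}$.

*Proof:* The nonbacktracking matrix of $W$ is $B_{(x,y),(x',y')}=\mathcal W_{x'y'}1_{y=x'}1_{x\ne y'}$. We use two known facts.

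The first is the spectral radius bound of Dumitriu and Zhu [16, Sec. 4]. Put $n_+=\max(n,m)$ and $\phi=\min(n,m)/n_+$. Consider a matrix with independent centered entries of variance at most $1/n_+$ and modulus at most $1/q$, where $\phi^{-1/4}\le q\le n_+^{1/10}$. Its nonbacktracking matrix satisfies
$$\mathbb P\big(\rho(B)\ge\phi^{1/4}(1+\epsilon)\big)\le C\phi^{-5/6}n_+^{3-c_1q\log(1+\epsilon)}$$
with universal constants $C,c_1>0$. After rescaling, with $q=1/\kappa$ and $\kappa$ small, our $W$ has $\rho(B)<1+2\epsilon$ with probability $1-O(n^{-A})$.

The second is the Ihara–Bass formula [15, Lemma 4.1]. A number $z>\kappa$ is an eigenvalue of $B$ exactly when the Hermitian matrix $J(z)$ with entries
$$J_{xx}=1+\sum_y\frac{|\mathcal W_{xy}|^2}{z^2-|\mathcal W_{xy}|^2},\qquad J_{xy}=-\frac{z\mathcal W_{xy}}{z^2-|\mathcal W_{xy}|^2}\quad(x\ne y)$$
is singular. Since $J(z)\to I$ at infinity, $J(z)$ is positive definite at $z=1+2\epsilon$.

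Restrict it to the selected lines. For small $\kappa$ its diagonal blocks are at most $1+R_1$ and $1+R_2$. So its off-diagonal block has norm at most $\sqrt{(1+R_1)(1+R_2)}$. The entries of that block differ from $-W_{ij}/z$ by at most $\kappa|W_{ij}|^2$. By the Schur test the difference has norm at most $\kappa\sqrt{R_1R_2}$. Taking $\epsilon$ and then $\kappa$ small proves the lemma. ∎

### C. Decomposition of the Data

**Lemma 3.** In Cases G and T, the matrix used by MUSIC, divided by $\sqrt d$, can be written as $H=\sqrt\beta\,av^*+N+E$, where:

(i) $\|E\|\to0$ w.o.p.

(ii) For $y$ a fixed linear combination of $a$ and $v$, parts (a) and (b) of Lemma 1 hold for $\mathcal N$. If the noise is circular, so does the conclusion of (c).

(iii) For each $\gamma'<\gamma$ there is $\delta>0$ with $\mathbb P(\|N\|>\lambda(\beta)-\delta)=O(n^{1-\gamma'})$.

*Proof:* The signal entries $\mu_{ij}=\sqrt{m\sigma}\,a_i\bar v_j$ satisfy $\max|\mu_{ij}|^2=O(\|v\|_\infty^2/p)\to0$.

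*Case G.* Take $N=W=M\odot\Xi/\sqrt d$. Lemma 1 gives (ii). Since $\mu$ has rank one,
$$\|E\|\le\max|\mu_{ij}|\cdot\|M-\mathbb EM\|/\sqrt d+o(1).$$
As $b>0$, all degrees are at most $C_Ad$ with probability $1-O(n^{-A})$. Lemma 2 then bounds $\|M-\mathbb EM\|/\sqrt d$ by a constant, which gives (i). Part (iii) is proved in Appendix A-D.

*Case T.* Put $W=(X^\circ-\mathbb EX^\circ)/\sqrt d$. Its entries are bounded by $2d^{-1/4}$. It satisfies the hypotheses of Lemma 1, including that of (c) when the noise is circular. The third moment condition gives $\mathbb EX^\circ_{ij}=p(\mu_{ij}+o(d^{-1/2}))$ uniformly. Hence
$$\|\mathbb EX^\circ/\sqrt d-\sqrt\beta\,av^*\|_F\to0 .$$

Let $\mathcal T$ be the set of trimmed lines. The squared norm of a line of $X^\circ$ is a sum of independent terms bounded by $\sqrt d$, with total variance $O(d^{3/2})$. Its mean lies below the trimming level by at least a constant times $\eta_nd$. By Bernstein's inequality, a given line is trimmed with probability at most $\exp(-c_0d^{1/4})$. The rows are independent, and so are the columns. Thus, for each fixed $j$,
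$$|\mathcal T|\le nd^{-j}\quad\text{w.o.p.}$$
Here we use Chernoff's bound if $d^j\le\sqrt n$, and a union bound otherwise.

If $d\ge n^\epsilon$, the union bound shows that $\mathcal T$ is empty w.o.p. If all moments of $\xi$ are also finite, then $X^\circ=X$ w.o.p. This proves the second assertion of Theorem 2.

Let $N$ be $W$ with the lines in $\mathcal T$ set to zero. The squared norms of $a$ and $v$ on $\mathcal T$ are $O(p|\mathcal T|)\to0$, which gives (i). Every retained line $x$ of $W$ has squared norm at most $r_x+o(1)$. By Lemma 2, $\|N\|\le\lambda(1)+o(1)$ w.o.p., which gives (iii).

For (ii) it suffices to show that $\|(\mathcal N^k-\mathcal W^k)y\|\to0$ w.o.p. Give a walk the weight $\prod|\mathcal W_{x_lx_{l+1}}|$, and put $s_x=\sum_{x'}|\mathcal W_{xx'}|$. The squared norm in question is at most $\|y\|_\infty^2$ times the total weight of walks of length $2k$ that meet $\mathcal T$.

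Dividing each weight by $s_{x_1}\cdots s_{x_{2k-1}}$ gives a measure on walks all of whose one-point marginals equal $(s_x)$. By the Cauchy–Schwarz and Hölder inequalities, the total weight is at most
$$(2k+1)\Big(\sum_{x\in\mathcal T}s_x\Big)^{1/2}\Big(\sum_xs_x^{4k-1}\Big)^{1/2}.$$
We have $s_x\le\deg x+Cd$. On each side of the graph the variables $(\deg x)/d$ are independent and have bounded moments of all orders. So $\sum_xs_x^l\le C_lnd^l$ w.o.p. Since $\|y\|_\infty^2=O(d/n)$, the squared norm is $O(d^{C_k}(|\mathcal T|/n)^{1/4})$, which tends to zero w.o.p. ∎

### D. Proof of Lemma 3(iii) in Case G

In this subsection $r_1,r_2$ take their finite-$n$ values $\sqrt{m/n},\sqrt{n/m}$. Fix $s\in(1,\beta)$ with $bf(s)>\gamma'$, a small $\eta>0$, and large integers $k$ and $A>\gamma'$. Take $\kappa$ from Lemma 2.

Call a line $x$ of $W$ *heavy* if its squared norm exceeds $(1+\eta)r_x$ or it contains an entry of modulus above $\kappa$. Apply Lemma 2 to the centered matrix $(W_{ij}1_{|W_{ij}|\le\kappa})$. With probability $1-O(n^{-A})$, the submatrix of lines that are not heavy has norm at most $(1+\eta)^2\lambda(1)$.

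Let $Y$ be a sum of independent copies of $M_{11}|\xi|^2$ with mean at most $y_0$. Then $\mathbb Ee^{\theta Y}\le\exp(y_0\theta/(1-\theta))$ for $0\le\theta<1$, and so
$$\mathbb P(\sqrt Y\ge\sqrt{y_0}+t)\le e^{-t^2}\qquad(t\ge0).\tag{14}$$
If $b=\infty$, it follows that w.o.p. no line is heavy, and we are done. Assume from now on that $b<\infty$.

*Step 1: two typical properties.* For a vertex set $K$, let $W_K$ be the corresponding submatrix, and put
$$R_x=\sum_{y\notin K}|\mathcal W_{xy}|^2,\qquad\operatorname{cost}(K)=\|W_K\|_F^2+\sum_{x\in K}(\sqrt{R_x}-\sqrt{r_x})_+^2 .$$
Fix $L$, and condition on the edges of a given spanning tree of $K$ being observed, where $|K|\le L$. By (14), $d\operatorname{cost}(K)$ is then stochastically dominated by a sum of boundedly many independent standard exponentials. The expected number of observed trees with at most $L$ vertices is $n^{1+o(1)}$. The expected number of connected subgraphs with at most $L$ vertices and $A+2$ independent cycles is $n^{-A-1+o(1)}$.

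Hence, outside an event of probability $O(n^{1-\gamma'})$, every connected $K$ with $|K|\le L$ has cost below $f(s)$ and fewer than $A+2$ independent cycles. The sets used below have sizes bounded independently of $n$ and $L$, and we take $L$ larger than these bounds.

*Step 2: a bounded core.* Let $\Gamma$ be a component of the graph induced by the vertices within distance $k$ of a heavy vertex. Its heavy vertices can be ordered so that each is within distance $2k+1$ of an earlier one. So the first $j$ of them lie in a connected set of at most $j(2k+2)$ vertices which also contains, for each of them that has a large entry, the other endpoint of one such entry.

Each of these heavy vertices contributes at least some $c_0(\eta,\kappa)>0$ to the cost, through its own term or through its line in $W_K$. Entries are counted at most twice, so the cost is at least $jc_0/2$. By Step 1, $\Gamma$ has boundedly many heavy vertices, and hence bounded diameter.

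Take a breadth-first spanning tree of $\Gamma$. By Step 1, fewer than $A+2$ edges of $\Gamma$ lie outside it. Let $K$ be the union of the tree paths from the root to the heavy vertices and to the endpoints of these edges. Then $K$ is connected and of bounded size. A vertex of $\Gamma\setminus K$ is not heavy, and within $\Gamma$ it is adjacent only to its parent and its children.

*Step 3: the norm on $\Gamma$.* Put $z=\lambda(s)$ and $\widehat W=W/\sqrt{1+\eta}$. In $z-\widehat{\mathcal W}_\Gamma$, eliminate the vertices outside $K$ by Schur complements, starting from the leaves. By (12) and induction, the pivots are at least $1/g_1$ at rows and $1/g_2$ at columns.

Let $t_1$ and $t_2$ be the largest values of $(R_x-r_x)_+$ over the rows and the columns of $K$, taken as zero if there are none. By (13), the remaining diagonal entries are at least $g_2(s-t_1)$ at rows and $g_1(s-t_2)$ at columns. Since $(\sqrt{r+t}-\sqrt r)^2$ decreases in $r$, Step 1 gives
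$$\|W_K\|_F^2+f(t_1)+f(t_2)<f(s).$$
In particular $t_1,t_2<s$. We claim that
$$f(s)-f(t_1)-f(t_2)\le(s-t_1)(s-t_2)/s.\tag{15}$$
By homogeneity take $r=1$, and write $s=y(y+2)$ and $t_i=y_i(y_i+2)$ with $0\le y_i<y$. With $e=y_1+y_2-y$, (15) becomes
$$2e\le\frac{y_1y_2}{y}\cdot\frac{(y_1+2)(y_2+2)}{y+2}.$$
This is clear if $e\le0$. Otherwise, $(y-y_1)(y-y_2)\ge0$ shows that the two factors are at least $e$ and $e+2$, which proves the claim.

Thus $\|\widehat W_K\|^2<g_1g_2(s-t_1)(s-t_2)$, and the remaining matrix is positive definite. Therefore $\|W_\Gamma\|\le\sqrt{1+\eta}\,\lambda(s)$.

*Step 4: localization.* We use a discrete form of the IMS localization formula [18]. Let $\ell_x$ be the distance from $x$ to the heavy set. Put
$$\vartheta_x=\tfrac\pi2\min(1,\ell_x/k),\qquad\mathsf C=\operatorname{diag}(\cos\vartheta_x),\qquad\mathsf S=\operatorname{diag}(\sin\vartheta_x).$$
The matrix $\mathcal W-\mathsf C\mathcal W\mathsf C-\mathsf S\mathcal W\mathsf S$ has entries $(1-\cos(\vartheta_x-\vartheta_y))\mathcal W_{xy}$. It couples only consecutive distance layers. Splitting these pairs of layers by parity bounds its norm by $2(1-\cos\frac\pi{2k})\|W\|\le3k^{-2}\|W\|$.

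Now $\mathsf C^2+\mathsf S^2=I$, the matrix $\mathsf S$ vanishes on heavy vertices, and $\mathsf C$ is supported on the components $\Gamma$. Hence
$$(1-3k^{-2})\|W\|\le(1+\eta)^2\lambda(s).\tag{16}$$
For small $\eta$ and large $k$ this gives $\|W\|\le\lambda(\beta)-\delta$. ∎

## APPENDIX B
## RANDOMLY PERMUTED TRIGONOMETRIC SUMS

Let $\pi$ be a uniform permutation, let $w\in\mathbb C^n$ be nonzero, and let $|z_k|\le1$. Then
$$\mathbb P\Big(\Big|\sum_iw_iz_{\pi(i)}-\mathbb E\sum_iw_iz_{\pi(i)}\Big|\ge t\|w\|\Big)\le4e^{-t^2/C}.\tag{17}$$
This is the usual martingale bound. Reveal the $\pi(i)$ in decreasing order of $|w_i|$. Coupling by a transposition bounds the $i$-th increment by $4|w_i|$, and Azuma's inequality applies.

Put $\Lambda=\sqrt{\log n}$ and $F_w(t)=\sum_iw_ie^{-\mathrm it\pi(i)}$. By (17) on a fine grid, with probability $1-O(1/n)$,
$$|F_w(t)|\le\Big|\sum_iw_i\Big|\,|D_n(t)|+C\|w\|\Lambda\quad\text{for all }t.\tag{18}$$
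The next lemma is in the spirit of the study of random trigonometric polynomials begun by Salem and Zygmund [19]. We write $w_B$ for $w$ with the coordinates outside $B$ set to zero.

**Lemma 4.** Let $w$ be a sequence of unit vectors, and let $B\subset U$ be index sets, such that
$$\sum_iw_i=o(\Lambda),\quad|U|=n^{o(1)},\quad\|w_{U^c}\|\to0,\quad\liminf\|w_B\|>0,\quad\|w_B\|_\infty=o(1/\Lambda).\tag{19}$$
Fix $J_0=[-\epsilon,\epsilon]$ and a closed arc $J$ of positive length disjoint from $J_0$. Then
$$\mathbb P\big(\max_J|F_w|>\max_{J_0}|F_w|\big)\ge n^{-o(1)}.$$

*Proof:* Put $L=|U|$. By (19), $L/\log n\to\infty$. Fix a small $\delta\in(0,1)$.

*Step 1: a reference level.* Let $\zeta_i$ be independent and uniform on the $L$-th roots of unity. Put
$$Z=\operatorname{Re}\sum_{i\in U}w_i\zeta_i,\qquad\varphi(\theta)=\log\mathbb Ee^{\theta Z}.$$
For $\theta=O(\Lambda)$ we have $\|w_B\|^2/2-o(1)\le\varphi''(\theta)\le1$. So we can choose $\theta>0$ with $\theta\varphi'(\theta)-\varphi(\theta)=(1+\delta)\log n$. Both $\theta$ and $\ell=\varphi'(\theta)$ are of exact order $\Lambda$, with constants independent of $\delta$.

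Chernoff's bound, and Chebyshev's inequality under the law tilted by $e^{\theta Z}$, give
$$\Psi:=\mathbb P(Z\ge\ell-2)=n^{-1-\delta+o(1)},\qquad\mathbb P\Big(\Big|\sum_{i\in U}w_i\zeta_i\Big|\ge\ell'\Big)\le n^{-1-\delta+o(1)}.\tag{20}$$
Here $\ell'=\ell-o(\Lambda)$ is any given sequence, to be chosen in Step 5. For the modulus we used a union bound over the $L$ rotations.

*Step 2: equidistribution.* Until Step 5, take the $\pi(i)$, $i\in U$, independent and uniform. This changes their joint law by $n^{-1+o(1)}$ in total variation. Let $\zeta_i(t)$ be the $L$-th root of unity nearest to $e^{-\mathrm it\pi(i)}$, and put $\widetilde F(t)=\sum_{i\in U}w_i\zeta_i(t)$.

Call a frequency, or a pair of frequencies, $\mathbf t$ *regular* if $\operatorname{dist}(\mathbf k\cdot\mathbf t,2\pi\mathbb Z)\ge L^8/n$ for all integer vectors with $0<\|\mathbf k\|_\infty\le L^4$. The Erdős–Turán–Koksma inequality [20, Theorem 1.21] bounds the discrepancy of $(j\mathbf t)_{j\le n}$ modulo $2\pi$ by
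$$C\Big(L^{-4}+\sum_{0<\|\mathbf k\|_\infty\le L^4}\frac{|D_n(\mathbf k\cdot\mathbf t)|}{\prod_l\max(1,|k_l|)}\Big).$$
For regular $\mathbf t$ this is $O(L^{-4})$. Hence, for each $i$, the law of $\zeta_i(t)$, or of $(\zeta_i(t),\zeta_i(t'))$, has density $1+O(L^{-2})$ with respect to the uniform law. The joint density over $i\in U$ is $1+o(1)$.

Place a grid of spacing $1/(n\log n)$ on $J_0$. The irregular frequencies have measure $n^{-1+o(1)}$ and include at most $n^{o(1)}$ grid points. For each regular $t$, the same holds for the set of $t'$ such that $(t,t')$ is irregular.

*Step 3: irregular pairs.* Let $t\in J$ and $t'\in J_0$ each be regular, the pair being arbitrary. We claim that, for some $c_1>0$,
$$\mathbb P\big(\operatorname{Re}\widetilde F(t)\ge\ell-2,\ |\widetilde F(t')|\ge\ell'\big)\le n^{-c_1}\Psi.\tag{21}$$
For each $L$-th root of unity $\rho$, apply Markov's inequality to $\exp\big(\frac\theta2\operatorname{Re}(\widetilde F(t)+\rho\widetilde F(t'))\big)$. Its expectation factorizes over $i$.

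By Cauchy–Schwarz, a factor with $i\notin B$ is at most $(1+O(L^{-2}))\,\mathbb Ee^{\theta\operatorname{Re}w_i\zeta_i}$. For $i\in B$, the two real parts have means $O(|w_i|L^{-2})$ and variances $(\frac12+o(1))|w_i|^2$. Their covariance is $o(|w_i|^2)$, because $t\pm t'$ stay away from $2\pi\mathbb Z$.

The set $B$ therefore contributes $(\frac18+o(1))\theta^2\|w_B\|^2$ to the logarithm of the expectation. It contributes $(\frac14+o(1))\theta^2\|w_B\|^2$ to $\varphi(\theta)$. The difference is at least a constant times $\log n$, which proves (21).

*Step 4: second moment.* Let $\mathcal L$ be the Lebesgue measure of the regular $t\in J$ with $\operatorname{Re}\widetilde F(t)\ge\ell-2$. Let $\mathcal E$ be the event that $|\widetilde F|\ge\ell'$ at some regular grid point. Separating regular from irregular pairs, we obtain
$$\mathbb E\mathcal L=(|J|+o(1))\Psi,\qquad\mathbb E\mathcal L^2\le C\Psi^2+n^{-1+o(1)}\Psi,$$
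$$\mathbb E[\mathcal L1_{\mathcal E}]\le\big(n^{-\delta+o(1)}+n^{-c_1+o(1)}\big)\Psi .$$
By Cauchy–Schwarz,
$$\mathbb P(\mathcal L>0,\ \mathcal E^c)\ge\frac{(\mathbb E[\mathcal L1_{\mathcal E^c}])^2}{\mathbb E\mathcal L^2}\ge n^{-\delta-o(1)}.$$

*Step 5: return to $F_w$.* The following three statements hold outside an event of probability $n^{-c_2}$, where $c_2>0$ does not depend on $\delta$.

- At all regular $t$, $|F_w-\widetilde F|=o(\Lambda)$. The rounding error is $O(L^{-1/2})$. The sum $F_{w_{U^c}}$ is controlled by (18), since $|\sum_{i\notin U}w_i|\le o(\Lambda)+\sqrt L$ and $|D_n(t)|\le\pi L^{-8}$.
- At all irregular grid points, $|F_w|\le\ell/2$. This follows from (17), (19) and a union bound.
- Between neighboring grid points, $F_w$ varies by $o(1)$. This follows from (18) and Bernstein's inequality $\sup|F_w'|\le n\sup|F_w|$.

Choose $\ell-\ell'=o(\Lambda)$ large enough to dominate these errors and the constant $2$. Then $\{\mathcal L>0\}\cap\mathcal E^c$ implies $\max_J|F_w|>\max_{J_0}|F_w|$. For $\delta<c_2$ this has probability at least $n^{-\delta-o(1)}$, and $\delta$ is arbitrarily small. ∎

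## APPENDIX C
## LOWER BOUND IN THEOREM 1

Assume Case G with $b<\infty$. As in Section IV, take $\omega_0=0$. Fix $s>\beta$ with $bf(s)>1$. We show that one unusually energetic line produces a singular vector satisfying (19).

### A. Change of Measure

Let $x$ be a line with $r_x=r$, and put $\tau=\sqrt{1+s/r}$. Under a new law $\mathbb Q_x$, the entries of this line are observed independently with probability $\tau p$, and the observed values are $\mathcal{CN}(0,\tau)$. All other entries keep their law.

Under $\mathbb Q_x$, the line has $(\tau+o(1))rd$ observed entries and squared norm $(\tau^2+o(1))rd$, in probability. Since $p\to0$ and $\max|\mu_{ij}|\to0$,
$$\log\frac{d\mathbb Q_x}{d\mathbb P}=(\tau^2-\tau)rd-(\tau-1)rd+o(d)=(f(s)+o(1))\,d .$$
Consequently,
$$\mathbb Q_x(\mathcal F)\to1\quad\Longrightarrow\quad\mathbb P(\mathcal F)\ge n^{-bf(s)-o(1)}.\tag{22}$$

### B. The Leading Singular Vector Under $\mathbb Q_x$

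Estimates in this subsection hold in $\mathbb Q_x$-probability, uniformly in $x$. Put $h=\mathcal He_x$, and let primes on matrices denote deletion of the line $x$. The vector $h$ is independent of the remaining data and is supported on the side opposite to $x$. Its entries are independent and centered, with
$$\mathbb E|h_j|^2=O(1/n),\qquad\mathbb E|h_j|^4=O(1/(nd)).$$
It has $O(d)$ nonzero entries, and $\|h\|^2\to r+s$.

Choose $s'\in(\beta,s)$ with $bf(s')>1$. Apply Lemma 3 and Section III-D with $s'$ in place of $\beta$. Under $\mathbb P$ they give $\|W\|<\lambda(s')$ and $\|W+\sqrt{s'}av^*\|\to\lambda(s')$ in probability. By convexity of the norm, $\|H\|\le\lambda(s')+o(1)$. The matrix $H'$ has the same law under $\mathbb P$ and $\mathbb Q_x$, so
$$\|H'\|\le\lambda(s')+o(1).\tag{23}$$

For any vector $y$ independent of $h$,
$$\mathbb E(|y^*h|^2\mid y)\le C\|y\|^2/n.\tag{24}$$
Thus $a^*\mathcal W'^kh$ and $v^*\mathcal W'^kh$ tend to zero. By induction and Lemma 3(i), $\mathcal H'^kh=\mathcal W'^kh+o(1)$ in Euclidean norm.

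Put $A_k=\mathcal W'^k-\mathsf M_k$. Lemma 1(d) gives
$$\mathbb E(\|A_kh\|_4^4\mid W')\le\frac{C\|A_k\|^4}n+\frac C{nd}\sum_{i,j}|(A_k)_{ij}|^4=o(1/d).\tag{25}$$
By Hölder's inequality on the support of $h$, $h^*A_kh\to0$. Let $\nu$ and $g$ be the law and transform of the side opposite to $x$. It follows that the spectral measure of $\mathcal H'$ at $h$ converges to $(r+s)\nu$.

By (13), $(r+s)g(\lambda(s))=\lambda(s)$. So the equation $z=h^*(z-\mathcal H')^{-1}h$ has a root $\hat\lambda\to\lambda(s)$. By (23) and interlacing, $\hat\lambda$ is the largest eigenvalue of $\mathcal H$ and is simple. Its unit eigenvector is
$$\psi=\psi_x(e_x+Gh),\qquad G=(\hat\lambda-\mathcal H')^{-1},\qquad|\psi_x|\ge c_0>0 .$$
Up to a phase, $u=\sqrt2\,\Pi\psi$. We now check (19) for $u$.

By (24), the conditional mean of $|\sqrt n\,a^*\mathcal H'^kh|$ is at most $C\|H'\|^k$. Summing the Neumann series with (23) shows that $\sum_iu_i$ is bounded in probability.

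Write $Gh=g(\lambda(s))h+\chi$. Truncate the Neumann series at a sufficiently slowly growing order. By (25), and because all degrees are $O(\log n)$, $\chi$ is within $o(1)$ of a vector $\tilde\chi$ satisfying
$$|\operatorname{supp}\tilde\chi|=n^{o(1)},\qquad\|\tilde\chi\|_4^4=o(1/\log n).$$
Even powers of $\mathcal H'$ preserve the two blocks and odd powers exchange them. Hence $\|\Pi\chi\|^2$ converges to $r+s$ times the $\nu$-variance of the odd part of $t\mapsto1/(\lambda(s)-t)$ if $x$ is a row, and of the even part if $x$ is a column. Both variances are positive.

Let $U$ consist of the rows in the supports of $e_x$, $h$ and $\tilde\chi$. Then $|U|=n^{o(1)}$ and $\|u_{U^c}\|\to0$. Obtain $B$ from $U$ by deleting the supports of $e_x$ and $h$, and all $i$ with $|u_i|>\epsilon_n/\Lambda$. This deletes $O(\epsilon_n^{-2}\log n)$ indices. If $\epsilon_n\to0$ slowly enough, the bound on $\|\tilde\chi\|_4$ shows that $\tilde\chi$ has norm $o(1)$ on them. So $\|u_B\|$ is bounded below, and (19) holds.

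### C. Completion of the Proof

Fix deterministic rates and constants in (19) for which the preceding conclusions have $\mathbb Q_x$-probability tending to one. Let $\mathcal B$ be the event that the largest singular value is simple and $u$ satisfies (19), with these rates, for some $B\subset U$.

At most $c_0^{-2}$ coordinates of $\psi$ have modulus at least $c_0$. Therefore (22) gives
$$\mathbb P(\mathcal B)\ge c_0^2\sum_{x:\,r_x=r}\mathbb P(\mathcal B,\ |\psi_x|\ge c_0)\ge n^{1-bf(s)-o(1)}.$$
The event $\mathcal B$ is invariant under row permutations, and $u$ is exchangeable under $\mathbb P$. For small $\epsilon$, the search arc $\Omega$ contains an arc $J$ disjoint from $[-\epsilon,\epsilon]$. Conditioning on the unordered coordinates of $u$ and applying Lemma 4, we get
$$\mathbb P(|\Delta\omega|>\epsilon)\ge n^{1-bf(s)-o(1)}.$$
Letting $s$ decrease so that $bf(s)\to\max(\gamma,1)$ gives the lower bounds in (6). ∎
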